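# Rank consistency of BIC tuning for the adaptive nuclear norm regularized trace regression in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shang, Kong and Ma proposed to tune the adaptive nuclear norm regularized trace regression by a Bayesian information criterion (BIC) built on Stein's degrees of freedom. Their consistency theorem treats fixed dimensions and one tuning parameter at a time. We prove that the minimizer of the criterion recovers the exact rank. With a floor in the weights, the result is nonasymptotic and allows correlated designs, growing rank, vanishing signals and far fewer observations than matrix entries. The signal required depends on the weight exponent $\gamma$. Let $p$ be the larger dimension, $r$ the rank and $a$ the penalty per degree of freedom. For nearly isotropic designs and $1/2\le\gamma<1$, the worst-case threshold for the smallest singular value has exact order $\sigma\sqrt{arp/n}$. For $\gamma=1/4$ the factor $r$ disappears, and a constant penalty attains the minimax order $\sigma\sqrt{p/n}$ for matrices with comparable sides.

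*MSC codes (2020):* 62J07, 62H12, 90C25

## 1 Introduction

Nuclear norm regularization is a standard way to fit a regression with a low-rank coefficient matrix [5, 12, 18]. It need not return the correct rank. Bach [1] therefore weighted the coefficient on both sides by matrices computed from a pilot estimator, and proved rank consistency in fixed dimensions for suitable sequences of tuning parameters. In practice this parameter must be chosen from the data.

Information criteria for this purpose are well studied in sparse linear models; see Wang et al. [16], whose device of comparing with a reference tuning parameter we also use. For multivariate regression, Bunea et al. [3] and Chen et al. [6] proved rank consistency of estimators given by an explicit singular value decomposition. Trace regression has no such formula. Lee et al. [8] proved rank consistency under an irrepresentability condition, and McRae [9] bounded the solution rank under restricted isometry, both for a prescribed tuning parameter. Mendes and Pinto [10] studied a criterion that counts the rank of thresholded and refitted models, under a signal condition containing a factor $\sqrt r$. Zhou and Li [18] proposed a BIC with Stein's degrees of freedom, without a consistency theorem.

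The closest work is that of Shang, Kong and Ma [13]. For fixed dimensions and Gaussian errors, their Theorem 3.2 states that $P(\mathrm{BIC}_\lambda>\mathrm{BIC}_{\lambda_n})\to1$ for each $\lambda$ giving a wrong rank, where $\lambda_n$ is Bach's sequence. The argument needs the squared estimation error at $\lambda$ to dominate $\log n/n$. This fails for small $\lambda$, where overfitting occurs, so it does not control the minimizer. A further difficulty arises when $p$ grows: a small spurious singular value adds about $p$ parameters but may add very few degrees of freedom.

This paper proves the following results.

* Theorem 3.2 gives exact rank recovery, uniformly in $\lambda$ and with exponentially small failure probability. For bounded rank and correlated Gaussian designs, BIC needs only $n\gtrsim p\log n$ observations and a signal of order $\sigma\sqrt{p\log n/n}$.
* Theorem 3.3 gives uniform consistency in the setting of [13], with Bach's unmodified weights, every $\gamma\in(0,1]$, and only second moments.
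* Theorem 4.1 shows that a factor $\sqrt r$ in the signal is unavoidable for $1/2\le\gamma<1$. Theorem 3.2 removes it for $\gamma=1/4$ and nearly isotropic designs.

Section 2 describes the model and its geometry. Section 3 treats the degrees of freedom and the criterion. Section 4 gives examples and lower bounds, and Section 5 concludes.

*Notations:* We write $\|\cdot\|_F$, $\|\cdot\|_*$, $\|\cdot\|_2$ for the Frobenius, nuclear and spectral norms, and $\sigma_j(\cdot)$ for the $j$th largest singular value. Matrices are $p_1\times p_2$ with $p=p_1\ge p_2$. At a matrix $B$ of rank $k$, the manifold of rank-$k$ matrices has tangent space $T(B)$, of dimension $d_k=k(p_1+p_2-k)$. The projection on a subspace $T$ is $\Pi_T$, and $H_T$ is the compression of an operator $H$ to $T$. Positive constants $c,C$ may change from line to line.

## 2 Preliminaries

### 2.1 Model Analysis

We observe $y_i=\langle X_i,B^*\rangle+\epsilon_i$ for $i\le n$, where $B^*$ has rank $r$. Put $\mathcal AB=n^{-1/2}(\langle X_i,B\rangle)_{i\le n}$, $z=\mathbf y/\sqrt n$, $\xi=\boldsymbol\epsilon/\sqrt n$, and
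$$H=\mathcal A^*\mathcal A,\qquad \ell(B)=\|z-\mathcal AB\|^2,\qquad E(B)=\mathcal A^*(z-\mathcal AB).$$
The estimator solves
$$\min_B\ \tfrac12\ell(B)+\lambda\varphi(B),\qquad \varphi(B)=\|W_1BW_2\|_*.\tag{1}$$

Let $\tilde B=\tilde U\,\mathrm{Diag}(s)\tilde V^\top$ be a full singular value decomposition of a pilot estimator, which may use the same data. Set $s_i=0$ for $i>p_2$. Given a floor $\omega>0$ and $\gamma\in(0,1]$, we take
$$W_1=\tilde U\,\mathrm{Diag}(\max\{s_i,\omega\})^{-\gamma}\tilde U^\top,\qquad W_2=\tilde V\,\mathrm{Diag}(\max\{s_i,\omega\})^{-\gamma}\tilde V^\top.\tag{2}$$
Such floors are familiar from reweighted least squares [7]. *Bach's weights*, used in [1, 13], have the least squares pilot, no floor, and $s_i=n^{-1/2}$ for $i>p_2$.

For a solution $\hat B$ of rank $k$, take the compact decomposition $W_1\hat BW_2=U\,\mathrm{Diag}(b)V^\top$. Then $\hat B=LR^\top$ with
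$$L=W_1^{-1}U\,\mathrm{Diag}(b)^{1/2},\qquad R=W_2^{-1}V\,\mathrm{Diag}(b)^{1/2}.$$
By the subdifferential formula of Watson [17], $E=E(\hat B)$ satisfies
$$E=\lambda W_1ZW_2,\qquad ER=\lambda W_1^2L,\qquad E^\top L=\lambda W_2^2R,\tag{3}$$
where $\|Z\|_2\le1$, $ZV=U$ and $Z^\top U=V$.

### 2.2 Basic Results

We may rotate the bases, rescale $\mathbf y$ and $B$ together, and rescale $W_1,W_2$ together. These operations reparametrize the path and shift the criterion of Section 3 by a constant. We use them to reach the *standard form*
$$W_j=\mathrm{Diag}(\Sigma^{-\gamma},W_j'),\qquad \nu I\preceq W_j'^{\,2}\preceq I,\qquad \Sigma=\mathrm{Diag}(s_1,\dots,s_r),$$
with $s_1\ge\dots\ge s_r\ge1$ and $\nu>0$. Block subscripts $1$ and $2$ refer to the first $r$ and the remaining coordinates. Put $\bar B=\mathrm{Diag}(\Sigma,0)$ and $m=s_r^{1-\gamma}$. Since $\mathrm{Diag}(\Sigma^{-2\gamma},0)\in\partial\varphi(\bar B)$,
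$$\varphi(B)\ge\varphi(\bar B)-\|\Sigma^{-2\gamma}\|_F\|B-\bar B\|_F.\tag{4}$$

**Definition 2.1.** A matrix $B$ is *aligned* if $\|B_{11}-\Sigma\|_2\le s_r/2$ and $\|B_{12}\|_2,\|B_{21}\|_2\le m/4$.

For aligned $B$, put $P=B_{21}B_{11}^{-1}$ and $P'=B_{11}^{-1}B_{12}$. A Neumann series gives
$$\|P\Sigma\|_2\le2\|B_{21}\|_2,\qquad\|\Sigma P'\|_2\le2\|B_{12}\|_2,\qquad \|P\Sigma^\gamma\|_2,\ \|\Sigma^\gamma P'\|_2\le\tfrac12.\tag{5}$$
If $B$ also has rank $r$, every matrix $\Delta$ splits as
$$\Delta=D+\mathrm{Diag}(0,\Theta),\qquad \Theta=(-P,\ I)\,\Delta\binom{-P'}{I},\qquad D\in T(B),\quad\|D\|_F\le3\|\Delta\|_F.\tag{6}$$

**Proposition 2.1.** *Let $B$ be aligned and of rank $r$. Let $U,V$ be the singular vectors of $W_1BW_2$, and put $Y_B=W_1UV^\top W_2$. Then*
$$\varphi(B+\Delta)\ge\varphi(B)+\langle Y_B,D\rangle+\tfrac\nu2\|\Theta\|_*.$$

*Proof.* We have $U_2=W_1'P\Sigma^\gamma U_1$, so $\|U_2\|_2\le1/2$. Likewise $\|V_2\|_2\le1/2$. Hence $J=\mathrm{Diag}(0,W_1'\Theta W_2')$ satisfies
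$$|\langle UV^\top,J\rangle|\le\tfrac14\|J\|_*,\qquad\|(I-UU^\top)J(I-VV^\top)\|_*\ge\tfrac34\|J\|_*.$$
Also $\|J\|_*\ge\nu\|\Theta\|_*$, and $W_1DW_2$ is tangent at $W_1BW_2$. Maximizing the subgradient inequality over $\partial\|\cdot\|_*$ at this point gives the claim. ∎

The next proof uses the principle that a rank-deficient minimizer of a rank-constrained convex problem is global, which goes back to Burer and Monteiro [4].

**Proposition 2.2.** *Let $\hat B$ minimize (1) among matrices of rank at most $k$, for some $k>r$. Suppose that $\hat B$ is aligned and $\|E_{22}\|_2<\nu\lambda/2$. Then $\hat B$ has rank $r$ and solves (1). It is the only solution if $\mathcal A$ is injective on $T(\hat B)$.*

*Proof.* Let $\Theta$ be the Schur complement of $\hat B_{11}$. The matrix $B'=\hat B-\mathrm{Diag}(0,\Theta)$ is aligned and has rank $r$, and the segment from $\hat B$ to $B'$ is feasible. Thus
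$$0\le\langle E_{22},\Theta\rangle+\lambda\{\varphi(B')-\varphi(\hat B)\}\le(\|E_{22}\|_2-\nu\lambda/2)\|\Theta\|_*,$$
and $\Theta=0$. All rank-one perturbations of $\hat B$ are now feasible, which gives $\|W_1^{-1}EW_2^{-1}\|_2\le\lambda$. Scaling $\hat B$ gives $\langle E,\hat B\rangle=\lambda\varphi(\hat B)$. So $\hat B$ solves (1).

Finally, split any $\Delta$ as in (6) at $\hat B$. By Proposition 2.1 the objective increases by at least $\frac12\|\mathcal A\Delta\|^2+(\nu\lambda/2-\|E_{22}\|_2)\|\Theta\|_*$. This proves uniqueness. ∎

## 3 Bayesian Information Criterion

As in [13], the degrees of freedom are measured by Stein's divergence $\sum_i\partial\hat y_i/\partial y_i$ [14], with the weights held fixed. For a solution $\hat B$, write $T=T(\hat B)=\{FR^\top+LG^\top\}$ and define
$$q(F,G)=\lambda\|W_1F\|_F^2+\lambda\|W_2G\|_F^2-2\langle E,FG^\top\rangle,$$
$$Q(D)=\min\{q(F,G):FR^\top+LG^\top=D\},\qquad D\in T.$$
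By (3),
$$0\le q(F,G)\le2\lambda(\|W_1F\|_F^2+\|W_2G\|_F^2).\tag{7}$$
We identify the quadratic form $Q$ with a positive semidefinite operator on $T$. Two representations of $D$ differ by $(Lg,-Rg^\top)$ for a square matrix $g$. Expanding $q$ and using (3) to cancel the cross terms gives
$$Q(FR^\top+LG^\top)=q(F,G)\quad\text{if } U^\top W_1F=0\text{ and }V^\top W_2G=0.\tag{8}$$
Whenever $H_T\succ0$, set
$$\widehat{\mathrm{df}}_\lambda=\mathrm{tr}\{H_T(H_T+Q)^{-1}\}=d_k-\mathrm{tr}\{Q(H_T+Q)^{-1}\}.\tag{9}$$
This number lies in $[0,d_k]$, increases with $H_T$ and decreases with $Q$. The next statement is a version of the formula of Vaiter et al. [15] for partly smooth regularizers.

**Theorem 3.1.** *If $\lambda>0$, $H_T\succ0$ and $\|Z-UV^\top\|_2<1$, then the fit with fixed weights is differentiable at $\mathbf y$, and its divergence is (9).*

*Proof.* The pair $(L,R)$ is a critical point of $\frac12\ell(LR^\top)+\frac\lambda2(\|W_1L\|_F^2+\|W_2R\|_F^2)$. The Hessian is $\|\mathcal A(FR^\top+LG^\top)\|^2+q(F,G)$. Since
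$$q(Lg,-Rg^\top)=\lambda\|\mathrm{Diag}(b)^{1/2}(g+g^\top)\|_F^2,$$
its kernel is the tangent space of the orbit $\{(LO,RO):O^\top O=I\}$. The function is constant on orbits. The implicit function theorem on a transversal slice therefore gives critical points that depend smoothly on $z$.

At these points the last two equations of (3) hold. So $Z=W_1^{-1}EW_2^{-1}/\lambda$ has $k$ unit singular values, and its other singular values stay below one by continuity. Moreover $\langle Z,W_1LR^\top W_2\rangle=\|W_1L\|_F\|W_2R\|_F\ge\varphi(LR^\top)$. These points thus solve (1). Linearizing the critical point equations gives $d\hat B=(H_T+Q)^{-1}\Pi_T\mathcal A^*dz$, and (9) follows. ∎

**Remark 3.1.** Formula (9) is also defined at $\lambda=0$ and at degenerate points, and our results include these. It differs from the closed form in [13]. That expression equals the rank of $H$ when $\hat B=0$ [13, Remark 3.1], whereas the divergence is zero for large $\lambda$. We work with the divergence itself. We neither claim nor use unbiasedness when the weights depend on the data.

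The following bounds drive all our proofs. In standard form, put
$$x_i=\|(\hat B-\bar B)_{i,:}\|+\|(\hat B-\bar B)_{:,i}\|,\qquad i\le r.$$

**Lemma 3.1.** *Suppose $\kappa I\preceq H_T\preceq\kappa^{-1}I$. The following hold with constants depending only on $\kappa$.*

*i) For every positive $t\ge\lambda$,*
$$\widehat{\mathrm{df}}_\lambda\ge d_r-Cp\sum_{i\le r}\min\Big\{1,\frac{x_i^2}{s_i^2}+\frac t{s_i}\Big(1+\frac{x_i}m\Big)\Big\}+c(p-r)\sum_{j>r}\min\Big\{1,\frac{\sigma_j(W_1\hat B)}t\Big\}.$$

*ii) If $\hat B$ is aligned and has rank $r$, and $W_1$ is the identity on a subspace of dimension at least $r+p/3$, then*
$$\widehat{\mathrm{df}}_\lambda\le d_r-cp\sum_{i\le r}\frac\lambda{\lambda+s_i(1+x_i/m)}.$$

*Proof.* The number $s_i^{-2\gamma}(LL^\top)_{ii}$ is a diagonal entry of $U\,\mathrm{Diag}(b)U^\top$. It is at most the norm of row $i$ of $W_1\hat BW_2$, which is at most $s_i^{-\gamma}(s_i^{1-\gamma}+x_i)$. The same argument applies to $R$, so
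$$(LL^\top)_{ii},\ (RR^\top)_{ii}\le s_i(1+x_i/m),\qquad i\le r.\tag{10}$$

i) Let $\mu_i$ and $\rho_j$ be the nonincreasing eigenvalues of $LL^\top$ and $RR^\top$. Put $\mathcal MD=LL^\top D+DRR^\top$, $t'=2t/\kappa$ and $h(x)=x/(x+t')$. The minimum of $\|F\|_F^2+\|G\|_F^2$ over representations of $D\in T$ is $\langle D,\mathcal M^{-1}D\rangle$. By (7), $Q\preceq2t\mathcal M^{-1}$ on $T$. Hence
$$\begin{aligned}\widehat{\mathrm{df}}_\lambda\ge\mathrm{tr}\,h(\mathcal M)&=\sum_{i\le p_1,\,j\le p_2}h(\mu_i+\rho_j)\\&\ge d_r-p\sum_{i\le r}\{2-h(\mu_i)-h(\rho_i)\}+(p-r)\sum_{j>r}h(\rho_j).\end{aligned}\tag{11}$$
By interlacing,
$$\sum_{i\le r}\{1-h(\rho_i)\}\le\mathrm{tr}\,t'(t'I+R_1R_1^\top)^{-1}=\min_F\{\|I_r-FR_1^\top\|_F^2+t'\|F\|_F^2\}.$$
Choose row $i$ of $F$ to be either $0$ or $L_{i,:}/s_i$. Since $L_1R_1^\top=\hat B_{11}$, (10) bounds its contribution by $\min\{1,x_i^2/s_i^2+t'(1+x_i/m)/s_i\}$. The $\mu_i$ are treated in the same way. Finally,
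$$\hat B^\top W_1^2\hat B=RR^\top W_2^2RR^\top\preceq(RR^\top)^2,$$
so $\rho_j\ge\sigma_j(W_1\hat B)$.

ii) The vectors $u$ with $W_1u=u$ and $U^\top u=0$ form a space of dimension at least $p/3$. If the columns of $F$ lie in it, (8) gives $Q(FR^\top)=\lambda\|F\|_F^2$. A compression of $Q$ therefore has each eigenvalue $\lambda/\rho_j$, $j\le r$, at least $p/3$ times. By interlacing,
$$d_r-\widehat{\mathrm{df}}_\lambda\ge\frac p3\sum_{j\le r}\frac\lambda{\lambda+\rho_j/\kappa}.$$
Now $R^\top R=R_1^\top(I+P'P'^\top)R_1\preceq2R_1^\top R_1$. The summand is convex and decreasing in $\rho_j$, so we may replace $\rho_j$ by $2(R_1R_1^\top)_{jj}$. Then apply (10). ∎

For a penalty $a>0$, define
$$\mathrm{BIC}_\lambda=\log\ell(\hat B(\lambda))+\frac an\,\widehat{\mathrm{df}}_\lambda .$$
The choice in [13] is $a=\log n$. A *candidate* is any solution of (1), for any $\lambda\ge0$, whose rank is at most a given number $K$. This cap excludes interpolation when $n<p_1p_2$. Taking $K=p_2$ imposes no restriction.

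Suppose $\mathrm{BIC}_\lambda\le\mathrm{BIC}_{\lambda_1}$, with positive losses $\ell_\lambda,\ell_{\lambda_1}$. By the mean value theorem, there is $\zeta$ between the two losses such that
$$\ell_\lambda\le\ell_{\lambda_1}e^{a\widehat{\mathrm{df}}_{\lambda_1}/n},\qquad \ell_\lambda+\beta\,\widehat{\mathrm{df}}_\lambda\le\ell_{\lambda_1}+\beta\,\widehat{\mathrm{df}}_{\lambda_1},\qquad\beta=a\zeta/n.\tag{12}$$

Fix $\gamma\in[1/4,1]$ and an arbitrarily small $\kappa\in(0,1/2]$. Except in Theorem 3.3, constants depend only on $\gamma$ and $\kappa$. We condition on the design and assume the following.

* **(C1)** $1\le r<K\le p_2$ and $r\le p/3$. For some $\delta\le1-\kappa$ and all $D$ of rank at most $4K$,
$$(1-\delta)\|D\|_F^2\le\|\mathcal AD\|^2\le(1+\delta)\|D\|_F^2.$$
* **(C2)** The $\epsilon_i$ are independent, with mean zero, variance $\sigma^2$ and $\mathbb E\exp(\kappa\epsilon_i^2/\sigma^2)\le2$.
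* **(C3)** $a\ge C_0$, $\ n\ge C_0\,p\max\{K,ar\}$, and $\kappa\le n\omega^2/(\sigma^2ap)\le1/\kappa$.
* **(C4)** The signal strength $\theta=\sigma_r(B^*)^2/\omega^2$ satisfies
$$\theta^{\min\{2\gamma,1-\gamma\}}\ge C_0\delta^2r,\qquad\theta\ge\begin{cases}C_0,&\gamma=1/4,\\ C_0r,&\gamma>1/4.\end{cases}$$

**Remark 3.2.** Condition (C1) does not require $\delta$ to be small. After rescaling, it covers every design with a bounded restricted condition number. For $\gamma<1$ and bounded $r$, (C4) only asks that $\theta$ exceed a constant. No bound on $\sigma_1(B^*)/\sigma_r(B^*)$ is assumed.

**Theorem 3.2.** *There are constants $C_0,c_0,c,C$ such that, under (C1)–(C4), the following holds with probability at least*
$$1-C\exp(-c\min\{ap,\,n/K\}).\tag{13}$$
*For every pilot with $\|\tilde B-B^*\|_2\le c_0\omega$, there is $\lambda_1$ at which problem (1) with weights (2) has a unique solution, of rank $r$. Moreover, every candidate with $\mathrm{BIC}_\lambda\le\mathrm{BIC}_{\lambda_1}$ satisfies*
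$$\mathrm{rank}\,\hat B(\lambda)=r,\qquad\|\hat B(\lambda)-B^*\|_F^2\le C\sigma^2\frac{arp}n.$$
*In particular, these conclusions hold for every minimizer of the criterion over the candidates.*

Suitable pilots are given in Section 4. For the proof we choose units in which $\omega=1$. Then $\sigma^2\asymp n/(ap)\ge C_0r$. We fix a small constant $\eta$ first and choose $C_0$ afterwards. The constants in deterministic inequalities do not depend on $\eta$ or $C_0$.

We need two standard consequences of (C1); see [5, 9]. Polarization gives $\|(H-I)D\|_2\le\delta\|D\|_F$ when $\mathrm{rank}\,D<4K$. Next, suppose $\Delta=D+J$ with $\mathrm{rank}\,D\le2K$ and $\|J\|_*\le c\sqrt K\|\Delta\|_F$ for a small $c$. Then
$$\|\mathcal A\Delta\|^2\ge\tfrac\kappa2\|\Delta\|_F^2,\qquad\|(H-I)\Delta\|_2\le2\delta\|\Delta\|_F.\tag{14}$$
To see this, cut the singular value decomposition of $J$ into consecutive blocks of rank $K$ and add the first block to $D$. The Frobenius norms of the other blocks sum to at most $\|J\|_*/\sqrt K$. Apply (C1) to each piece.

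Let $B^\circ$ minimize $\ell$ over matrices of rank at most $r$, and put $E^\circ=E(B^\circ)$. Stationarity gives $B^{\circ\top}E^\circ=0$ and $E^\circ B^{\circ\top}=0$.

**Lemma 3.2.** *Under (C1)–(C3), with probability at least (13), we have $\|\mathcal A^*\xi\|_2\le\eta$, $\ell(B^*)\le2\sigma^2$, and $\ell(B)\ge\sigma^2/4$ for all $B$ of rank at most $K$. If (C4) also holds, then on the same event*
$$\|B^\circ-B^*\|_2\le\eta,\qquad\|E^\circ\|_2\le\eta.$$

*Proof.* Put $\Xi=\mathcal A^*\xi$, $T=T(B^*)$ and $\Delta_0=H_T^{-1}\Pi_T\Xi$. For unit vectors $u,v$, each of $u^\top\Xi v$, $u^\top\Delta_0v$ and $u^\top(H\Delta_0)v$ is the inner product of $\xi$ with a fixed vector of norm at most $C$. A union bound over $1/4$-nets shows that, with probability at least $1-Ce^{-t}$,
$$\|\Xi\|_2,\ \|\Delta_0\|_2,\ \|H\Delta_0\|_2\le\eta_0:=C\sigma\sqrt{(p+t)/n}.$$
Take $t=c\min\{ap,n/K\}$ with $c$ small. By (C3), both $\eta_0/\eta$ and $K\eta_0^2/\sigma^2$ are then as small as we wish. Bernstein's inequality gives $\sigma^2/2\le\|\xi\|^2\le2\sigma^2$ with probability at least $1-2e^{-cn}$. For $B$ of rank $k\le K$,
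$$\ell(B)\ge\|\xi\|^2+\kappa\|B-B^*\|_F^2-2\eta_0\sqrt{k+r}\,\|B-B^*\|_F.$$
This proves the first assertions. It also shows that $\Delta=B^\circ-B^*$ has $\|\Delta\|_F\le C\eta_0\sqrt r$.

Put $N=\Delta+E^\circ=\Xi-(H-I)\Delta$. Replace the $r$th singular component of $B^\circ$ by half the leading component of $E^\circ$. The loss changes by at most $2\sigma_r(B^\circ)^2-\|E^\circ\|_2^2/2$, so $\|E^\circ\|_2\le2\sigma_r(B^\circ)$. The nonzero singular values of $B^*+N=B^\circ+E^\circ$ are those of $B^\circ$ together with those of $E^\circ$. Hence $\|N\|_2\ge\sigma_{r+1}(B^*+N)\ge\|E^\circ\|_2/2$, and
$$\|E^\circ\|_2\le2\|N\|_2,\qquad\|\Delta\|_2\le3\|N\|_2.\tag{15}$$
By (C4), $\theta\ge\max\{1,\delta^2r\}$. Thus $\|N\|_2\le\eta_0+\delta\|\Delta\|_F\le\sqrt\theta/6$.

Let $\Delta^\perp=\Delta-\Pi_T\Delta$. In the singular bases of $B^*$, its only nonzero block is $\Delta_{21}(B^\circ_{11})^{-1}\Delta_{12}$. Also $B^{*\top}E^\circ=-\Delta^\top E^\circ$ and $E^\circ B^{*\top}=-E^\circ\Delta^\top$. With (15), these identities give
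$$\|\Delta^\perp\|_F+\|\Pi_TE^\circ\|_F\le C\|N\|_2\|\Delta\|_F/\sqrt\theta .$$
The matrix $\Delta-\Delta_0=\Delta^\perp-H_T^{-1}\Pi_T(E^\circ+H\Delta^\perp)$ obeys a bound of the same form and has rank at most $3r$. Therefore
$$\|N\|_2\le3\eta_0+\delta\|\Delta-\Delta_0\|_F\le3\eta_0+C\eta_0\|N\|_2.$$
So $\|N\|_2\le6\eta_0$, and (15) finishes the proof. ∎

We work on this event and take $c_0=\eta$. The pilot has $s_{r+1}\le\eta$ and $s_r\ge\sqrt\theta/2$. The weights are thus in standard form with $\nu=1$. Also $\|B^\circ-\bar B\|_2\le3\eta$, so $B^\circ$ is aligned and has rank $r$. Define
$$S=\sum_{i\le r}s_i^{-1},\qquad\Omega=\sum_{i\le r}s_i^{-\min\{4\gamma,2\}},\qquad\tau(B)=\sum_{j>r}\min\{1,\sigma_j(W_1B)\}.$$
Since $\gamma\ge1/4$, and by (C4),
$$\Omega\le S\le r/s_r,\qquad\delta^2\Omega\le C/C_0,\qquad\delta^2r\le Cm^2/C_0.\tag{16}$$

**Lemma 3.3.** *Write $\Delta=B-B^\circ$, so that $\ell(B)-\ell(B^\circ)=\|\mathcal A\Delta\|^2-2\langle E^\circ,\Delta\rangle$.*

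*i) For every $B$, $\ |\langle E^\circ,\Delta\rangle|\le C\eta\{\|\Delta\|_F^2+\tau(B)\}$.*

*ii) If $B$ solves (1) with $\lambda\ge4\eta$, then (14) holds, and*
$$\|\Delta\|_F\le C\lambda\sqrt\Omega,\qquad|\langle E^\circ,\Delta\rangle|\le C\eta\sqrt\Omega\,\|\Delta\|_F.$$

*Proof.* Let $P,P'$ belong to $B^\circ$. By (5), $\|P\Sigma\|_2,\|\Sigma P'\|_2\le1$, so $\|P\|_F,\|P'\|_F\le\sqrt\Omega$. Stationarity gives
$$E^\circ_{1,:}=-P^\top E^\circ_{2,:},\tag{17}$$
where the subscripts denote block rows.

i) Put $M=W_1B$, $M^\circ=W_1B^\circ$ and $E'=W_1^{-1}E^\circ$. Then $\|M-M^\circ\|_F\le\|\Delta\|_F$ and $\sigma_r(M^\circ)\ge1/2$. By (5) and (17), $\|E'\|_2\le2\eta$. Moreover $E'=\Pi_1E'\Pi_2$, where $\Pi_1,\Pi_2$ project on the complements of the column and row spaces of $M^\circ$. With $M=\sum_j\sigma_ju_jv_j^\top$,
$$|\langle E^\circ,\Delta\rangle|=|\langle E',M\rangle|\le2\eta\sum_j\sigma_j\|\Pi_1u_j\|\|\Pi_2v_j\|.$$
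The terms with $\sigma_j>1/4$ sum to at most $4\|\Pi_1M\|_F\|M\Pi_2\|_F\le4\|\Delta\|_F^2$. If $j\le r$ and $\sigma_j\le1/4$, then $\sigma_j\le4\{\sigma_j(M^\circ)-\sigma_j\}^2$. By Mirsky's inequality these terms also sum to at most $4\|\Delta\|_F^2$. The remaining terms sum to at most $\tau(B)$.

ii) Split $\Delta$ as in (6) at $B^\circ$, and write $Y=Y_{B^\circ}=W_1Z^\circ W_2$. Then
$$Y_{11}=\Sigma^{-\gamma}Z^\circ_{11}\Sigma^{-\gamma},\qquad Y_{21}=(P\Sigma)\Sigma^{\gamma-1}Z^\circ_{11}\Sigma^{-\gamma},$$
and $Y_{12}$ has the symmetric form. The squared entries of $Z^\circ_{11}$ form a doubly substochastic matrix. The rearrangement inequality therefore gives
$$\|Y_{11}\|_F^2\le\sum_is_i^{-4\gamma},\qquad \|Y_{21}\|_F^2,\ \|Y_{12}\|_F^2\le\sum_is_i^{-2}.$$
Further, $\|Y_{22}\|_2\le1$, and $D_{22}=PD_{12}+D_{21}P'-PD_{11}P'$ has nuclear norm at most $C\sqrt\Omega\|D\|_F$. Hence $|\langle Y,D\rangle|\le C\sqrt\Omega\|\Delta\|_F$.

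Since $E^\circ\perp T(B^\circ)$, we have $|\langle E^\circ,\Delta\rangle|\le\eta\|\Theta\|_*$. Comparing the objective at $B$ and $B^\circ$ through Proposition 2.1 yields
$$\tfrac12\|\mathcal A\Delta\|^2+\tfrac\lambda4\|\Theta\|_*\le C\lambda\sqrt\Omega\,\|\Delta\|_F.$$
Because $\Omega\le K/s_r$ and $s_r$ is large, (14) applies. Both bounds follow. ∎

*Proof of Theorem 3.2.* For a solution $\hat B$, put $\Delta=\hat B-B^\circ$ and $x_i'=\|\Delta_{i,:}\|+\|\Delta_{:,i}\|$. Then
$$x_i\le x_i'+6\eta,\qquad\sum_{i\le r}x_i'^{\,2}\le4\|\Delta\|_F^2.\tag{18}$$

**Step 1: a sufficient condition for rank $r$.** We show that $\hat B$ is aligned, has rank $r$ and is the unique solution whenever
$$\lambda\ge32\eta,\qquad\delta\|\Delta\|_F\le m/16,\qquad\min\{\lambda,\|\Delta\|_F\}\le s_r/4.\tag{19}$$
Put $N=\hat B+E-\bar B=B^\circ-\bar B+E^\circ-(H-I)\Delta$. Lemma 3.3 ii), (16) and (19) give
$$\|N\|_2\le4\eta+2\delta\|\Delta\|_F\le\min\{\lambda,m\}/4.$$
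The lower block row of (3) gives $E_{2,:}RR^\top=\lambda\hat B_{2,:}$. Since $N_{2,:}=\hat B_{2,:}+E_{2,:}$,
$$\hat B_{2,:}=N_{2,:}RR^\top(RR^\top+\lambda I)^{-1},\qquad E_{2,:}=\lambda N_{2,:}(RR^\top+\lambda I)^{-1}.$$
Both have spectral norm at most $\|N\|_2$, and the same holds for the right block columns. As $\|E\|_2\le\lambda$,
$$\|\hat B-\bar B\|_2\le\min\{\|N\|_2+\lambda,\ \|\Delta\|_F+3\eta\}\le s_r/2.$$
Proposition 2.2 now applies.

**Step 2: the reference value.** Take $\lambda_1=\sqrt\eta$. Any solution there has $\|\Delta\|_F^2\le C\eta\Omega$, so (19) holds by (16). Lemma 3.3 i) gives $\ell_{\lambda_1}-\ell(B^\circ)\le C\eta S$. By (18), at most $C\eta S\le S/2$ indices have $x_i'>1$. The other indices contribute at least $S/2$ to $S$. Lemma 3.1 ii) therefore gives
$$\widehat{\mathrm{df}}_{\lambda_1}\le d_r-c\sqrt\eta\,pS.$$

Now fix a candidate with $\mathrm{BIC}_\lambda\le\mathrm{BIC}_{\lambda_1}$. By (12), Lemma 3.2 and (C3), both losses have order $\sigma^2$. Thus $\beta\asymp1/p$, and for small $\eta$,
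$$\Gamma:=\ell_\lambda-\ell(B^\circ)+\beta(\widehat{\mathrm{df}}_\lambda-d_r)\le-c\sqrt\eta\,S.\tag{20}$$
From here on, $\Delta$ refers to this candidate.

**Step 3: small $\lambda$ is impossible.** Suppose $\lambda\le32\eta$, and use Lemma 3.1 i) with $t=32\eta$. By (18), its $i$th subtracted summand is at most $C\eta/s_i+C(\eta+\theta^{-1})x_i'^{\,2}$. Together with Lemma 3.3 i), this gives
$$\Gamma\ge(\kappa-C\eta-C/\theta)\|\Delta\|_F^2+(c-C\eta)\tau(\hat B)-C\eta S\ge-C\eta S.$$
For small $\eta$ this contradicts (20).

**Step 4: the remaining candidates.** Now $\lambda>32\eta$. Since $\Gamma<0$, Lemma 3.3 ii) gives
$$\kappa\|\Delta\|_F^2-C\eta\sqrt\Omega\,\|\Delta\|_F\le\beta(d_r-\widehat{\mathrm{df}}_\lambda)\le Cr.\tag{21}$$
Hence $\|\Delta\|_F^2\le Cr$. With Lemma 3.2 this proves the error bound. With (16) it proves the second condition of (19). If $\gamma>1/4$, then $\theta\ge C_0r$, so the third condition holds too and the proof is complete.

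**Step 5: the case $\gamma=1/4$.** It remains to exclude $\lambda>s_r/4$. For such $\lambda$, put
$$\Psi=\sum_{i\le r}\min\{1,\lambda/s_i\}\ge s_rS/4\ge S.$$
Apply Lemma 3.1 i) with $t=\lambda$, treating $x_i\le m$ and $x_i>m$ separately. By (18),
$$d_r-\widehat{\mathrm{df}}_\lambda\le Cp(\Psi+\|\Delta\|_F^2/m^2).$$
Here $m=s_r^{3/4}$ is large, so (21) yields $\|\Delta\|_F^2\le C\Psi$.

We next bound $\|\Delta\|_F$ from below. Put $M=W_1\hat BW_2$, and let $e_i$ denote the $i$th basis vector in either space. The matrix $A=U\,\mathrm{Diag}(b)U^\top\succeq0$ satisfies $A=ZM^\top$ and $AZ=M$. Thus
$$(A+\sqrt{s_i}\,I)(e_i-Ze_i)=Z(M^\top e_i-\sqrt{s_i}\,e_i)-(Me_i-\sqrt{s_i}\,e_i).$$
The right side has norm at most $s_i^{-1/4}x_i$, so $Z_{ii}\ge1-x_i/s_i^{3/4}$.

For each $i\le r$, therefore, either $x_i'\ge s_i^{3/4}/4$ or $Z_{ii}\ge1/2$. In the second case the diagonal entry $e_i^\top Ee_i$ is at least $\lambda/(2\sqrt{s_i})$. In both cases,
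$$x_i'^{\,2}+(e_i^\top Ee_i)^2\ge\frac{s_r}{16}\min\{1,\lambda/s_i\}.$$
By (17) and (C1), the upper left block of $E=E^\circ-H\Delta$ has Frobenius norm at most $\sqrt\Omega+2\|\Delta\|_F$. Summing over $i$ gives
$$s_r\Psi\le C(\|\Delta\|_F^2+S)\le C\Psi.$$
This is false when $C_0$ is large. ∎

We now return to the setting of [13], where neither a floor nor a rank cap is needed.

**Theorem 3.3.** *Let $p_1,p_2,B^*$ be fixed, with $1\le r<p_2$. Let $(X_i,\epsilon_i)$ be i.i.d., with $X$ independent of $\epsilon$, $\mathbb E\epsilon=0$ and $0<\mathbb E\epsilon^2<\infty$. Suppose $\mathbb E\,\mathrm{vec}(X)\mathrm{vec}(X)^\top$ is finite and positive definite. Use Bach's weights with any $\gamma\in(0,1]$, and $a=\log n$. With probability tending to one, there is $\lambda_1$ such that every $\lambda\ge0$ with $\mathrm{BIC}_\lambda\le\mathrm{BIC}_{\lambda_1}$ gives a solution of rank $r$.*

*Proof.* The matrix $\sqrt n(\hat B_{LS}-B^*)$ has a nondegenerate Gaussian limit. The last $p_2-r$ singular values of $\sqrt n\hat B_{LS}$ converge in law to those of the block of this limit normal to $T(B^*)$. These are positive almost surely.

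Take $\min\{\sigma_{p_2}(\hat B_{LS}),n^{-1/2}\}$ as the unit, and put $s=\sqrt n$. On an event of probability arbitrarily close to one, for large $n$, the weights are in standard form and
$$\nu\asymp1,\quad s_1,\dots,s_r\asymp s,\quad \kappa I\preceq H\preceq\kappa^{-1}I,\quad\|\hat B_{LS}-\bar B\|_F\lesssim1,\quad\ell(\hat B_{LS})\asymp n.$$
Constants in this proof may depend on the model and on that probability.

Put $\chi=1+\|\hat B-\bar B\|_F$, so that $\|E\|_2\lesssim\chi$. Comparison with $\bar B$ through (4) gives the first bound below, and (3) gives the second:
$$\chi\lesssim1+\lambda s^{-2\gamma},\qquad\lambda(\|Z_{2,:}\|_2+\|Z_{:,2}\|_2)\lesssim\chi s^\gamma.\tag{22}$$
If the rank exceeds $r$, the range of $U$ contains a unit vector whose first $r$ coordinates vanish. Then $\|Z_{2,:}\|_2=1$, and so $\lambda\lesssim\chi s^\gamma$.

At $\lambda_1=s^{2\gamma}$ we have $\chi\lesssim1$, so the rank is $r$. If $\mathrm{BIC}_\lambda\le\mathrm{BIC}_{\lambda_1}$, then (12) gives
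$$c\chi^2+\beta(\widehat{\mathrm{df}}_\lambda-\widehat{\mathrm{df}}_{\lambda_1})\le C,\qquad\beta\asymp\log n.\tag{23}$$
Thus $\chi^2\lesssim\log n$, and the rank at $\lambda$ is at least $r$. Suppose it exceeds $r$.

*Case $\gamma\le1/2$.* Here $m\gtrsim n^{1/4}$, so $\hat B$ is aligned. Proposition 2.2 forces $\lambda\lesssim\chi$, and (22) then gives $\lambda,\chi\lesssim1$. Fix a constant $t\ge\lambda$. We show that $\widehat{\mathrm{df}}_\lambda\ge d_r+c-o(1)$, which contradicts (23). If $b_{r+1}>1/2$, this follows from Lemma 3.1 i), since $\sigma_{r+1}(W_1\hat B)\ge b_{r+1}$.

Otherwise put $u=W_1^{-1}U_{:,r+1}$ and $v=W_2^{-1}V_{:,r+1}$. We have $\hat B^\top W_1^2u=b_{r+1}v$ and $\|W_1^2u\|\le1$. The first $r$ coordinates of $\bar B^\top W_1^2u$ are $s_i^{1-2\gamma}u_i$, with $s_i^{1-2\gamma}\ge1$, and the other coordinates of $u$ are bounded. Hence $\|u\|\le C+\|v\|/2$. By symmetry, $D_0=uv^\top$ has bounded norm.

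Substitution in $q$ shows that $Q(D_0)=0$. So in the first inequality of (11) we may replace $\mathcal M$ by $\mathcal M+xD_0\otimes D_0$ for any $x>0$. Put $\mathcal K=I+\mathcal M/t'$ and $D_1=W_1^2D_0W_2^2$, and let $x\to\infty$. By the Sherman–Morrison formula and Cauchy–Schwarz, the lower bound $\mathrm{tr}\,h(\mathcal M)\ge d_r-o(1)$ increases by
$$\frac{\|\mathcal K^{-1}D_0\|_F^2}{\langle D_0,\mathcal K^{-1}D_0\rangle}\ge\frac{\langle D_0,\mathcal K^{-1}D_0\rangle}{\|D_0\|_F^2}\ge\frac{\langle D_0,D_1\rangle^2}{\|D_0\|_F^2\langle D_1,\mathcal KD_1\rangle}\ge c.$$
The last step uses $\langle D_0,D_1\rangle=1$, $\|D_1\|_F\le1$ and $\langle D_1,\mathcal MD_1\rangle\le2b_{r+1}$.

*Case $\gamma>1/2$.* Consider first the solution at $\lambda_1$. By (22), $U_2$, $V_2$ and $Z-UV^\top$ have norm $O(s^{-\gamma})$. For $F,G$ as in (8), the upper block of $W_1F$ thus has norm $O(s^{-\gamma})\|W_1F\|_F$. So $\|F\|_F\lesssim\|W_1F\|_F$, and likewise for $G$. It follows that
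$$q(F,G)\gtrsim\lambda_1(\|F\|_F^2+\|G\|_F^2).$$
Comparison with $\bar B$ gives $\varphi(\hat B)\le\varphi(\bar B)+C/\lambda_1$, whence $\|L\|_F^2+\|R\|_F^2\lesssim s^{2\gamma}\varphi(\hat B)\lesssim s$. Thus $Q(D)\gtrsim s^{2\gamma-1}\|D\|_F^2$ on a subspace of dimension $d_r-r^2$, and
$$\widehat{\mathrm{df}}_{\lambda_1}\le r^2+O(s^{1-2\gamma}).$$

At the overfitted $\lambda$ we have $\lambda\lesssim\chi s$. By (10), $\|L_1\|_F^2\lesssim\chi s$. Since $\sigma_r(L_1R_1^\top)\gtrsim s$, this gives $\rho_r\gtrsim s/\chi$. From $Q(FR^\top)\le\lambda\|W_1F\|_F^2$ and interlacing,
$$\widehat{\mathrm{df}}_\lambda\ge\sum_{i,j\le r}\frac{\kappa\rho_j}{\kappa\rho_j+\lambda s_i^{-2\gamma}}+\frac{\kappa\rho_1}{\kappa\rho_1+\lambda}\ge r^2-O(\chi^2s^{-2\gamma})+\frac c{\chi^2}.$$
Now (23) implies $\chi^2+\log n/\chi^2\lesssim1$, which is impossible for large $n$. ∎

## 4 Examples and Sharpness

### 4.1 Pilots and Designs

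If $K=p_2$, the least squares pilot has error $H^{-1}\mathcal A^*\xi$. The net argument of Lemma 3.2 bounds its spectral norm by $c_0\omega$ with probability at least (13). Theorem 3.2 then covers the entire path $\lambda\ge0$. For smaller samples we can use the unweighted estimator.

**Proposition 4.1.** *Assume (C1), (C2) and $K\ge Cr$. Let $\tilde B$ minimize $\frac12\ell(B)+\tilde\lambda\|B\|_*$, where $\tilde\lambda\ge C\sigma\sqrt{p/n}$. With probability at least $1-Ce^{-cn\tilde\lambda^2/\sigma^2}$,*
$$\|\tilde B-B^*\|_2\le C\tilde\lambda(1+\delta\sqrt r).$$

*Proof.* The net argument gives $\|\mathcal A^*\xi\|_2\le\tilde\lambda/2$ with the stated probability. Put $\Delta=\tilde B-B^*$ and $T=T(B^*)$. The usual comparison with $B^*$ [12] gives
$$\|\mathcal A\Delta\|^2+\tilde\lambda\|\Delta-\Pi_T\Delta\|_*\le3\tilde\lambda\sqrt{2r}\,\|\Delta\|_F.$$
So (14) applies and $\|\Delta\|_F\le C\tilde\lambda\sqrt r$. Optimality gives $\|H\Delta\|_2\le3\tilde\lambda/2$. The second bound in (14) completes the proof. ∎

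Suppose the $\mathrm{vec}(X_i)$ are i.i.d. $N(0,\Sigma_X)$, independent of the errors, with $\|\Sigma_X-I\|_2\le1-2\kappa$. For $n\ge CKp$, the covering argument of [5] gives the isometry bounds in (C1) with
$$\delta=\|\Sigma_X-I\|_2+C\sqrt{Kp/n},$$
with probability at least $1-2e^{-Kp}$. We obtain two consequences as $p\to\infty$.

1. **BIC with correlated predictors.** Fix $\sigma$, $r$, $K\ge Cr$ and $\gamma\in[1/4,1)$. Take $a=\log n$, $\omega=\sqrt{p\log n/n}$ and $\tilde\lambda=\omega(\log n)^{-1/4}$. The selected rank is consistent when $n\ge Cp\log n$ and $\sigma_r(B^*)\ge C\omega$. Here $\kappa$, and hence $C$, may depend on $\sigma$.
2. **Growing rank.** Let $\Sigma_X=I$, $\gamma=1/4$ and $n\ge Cr^2p$. Let $a$ be a large constant, $K\le p_2$ a large multiple of $r$, $\tilde\lambda=C\sigma\sqrt{p/n}$, and $\omega$ as in (C3). The selected rank is consistent when $\sigma_r(B^*)\ge C\sigma\sqrt{p/n}$. The squared error is at most $C\sigma^2rp/n$, the minimax order over rank-$r$ matrices [5].

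### 4.2 Lower Bounds

No procedure can improve the signal order $\sigma\sqrt{p/n}$ over the designs in (C1) when $p_2\asymp p$ and $r\le p_2/2$. We recall the standard second moment argument; see [2, 11]. Take $H=I$ and Gaussian errors. To a matrix of rank $r-1$, add $tuv^\top$ in the complementary $q_1\times q_2$ block, where $u,v$ are independent random sign vectors scaled to unit length. With $\mu=nt^2/\sigma^2$ and independent copies $u',v'$, the likelihood ratio has second moment
$$\mathbb E\,e^{\mu\langle u,u'\rangle\langle v,v'\rangle}\le\{1-\mu^2/(q_1q_2)\}^{-1/2}.$$
So the two ranks cannot be distinguished consistently when $\mu\le\sqrt{q_1q_2}/2$.

For $\gamma\in[1/2,1)$ the criterion does not reach this order when $r$ grows, even for an orthogonal design.

**Theorem 4.1.** *Let $\gamma\in[1/2,1)$ and $r\ge2$. There are constants $C_0,c_1$ with the following property. Assume (C1)–(C3), and let*
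$$\sigma_1(B^*)=\dots=\sigma_{r-1}(B^*)=s\omega,\qquad0<\sigma_r(B^*)^2\le c_1r\omega^2,$$
*where $s$ is sufficiently large in terms of $r,p,\gamma,\kappa$. With probability at least (13), for every pilot with $\|\tilde B-B^*\|_2\le c_1\omega$, a candidate of rank $r-1$ has smaller BIC than every candidate of rank $r$.*

*Proof.* Set $\omega=1$ and $c_1=\eta^2$, and use the first part of Lemma 3.2. Put the weights in standard form with $r-1$ in place of $r$. Then $\nu\ge(1+\sqrt r)^{-2}$, and $m\to\infty$ as $s\to\infty$. Weyl's inequality gives $\|\bar B-B^*\|_F\le C\eta\sqrt r$. Hence, for $B$ of rank at most $r$ and $\Delta=B-\bar B$,
$$c\|\Delta\|_F^2-C\eta^2r\le\ell(B)-\ell(\bar B)\le C\|\Delta\|_F^2+C\eta^2r,\qquad\|E(B)\|_2\le C(\sqrt r+\|\Delta\|_F).$$

Minimize (1) over rank at most $r$ at $\lambda_1=\sqrt\eta\,s$. Since $\gamma\ge1/2$, we have $\|\Sigma^{-2\gamma}\|_F\le2\sqrt r/s$, and (4) gives $\|\Delta\|_F^2\le C\eta r$. For large $s$, Proposition 2.2 shows that this minimizer solves (1) and has rank $r-1$. Lemma 3.1 ii) gives
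$$\widehat{\mathrm{df}}_{\lambda_1}\le d_{r-1}-c\sqrt\eta\,pr.$$

Suppose a candidate of rank $r$ has $\mathrm{BIC}_\lambda\le\mathrm{BIC}_{\lambda_1}$. As in (20), with $\beta\asymp1/p$ and small $\eta$,
$$\ell_\lambda-\ell(\bar B)+\beta(\widehat{\mathrm{df}}_\lambda-d_{r-1})\le-c\sqrt\eta\,r.\tag{24}$$
This candidate has $\|\Delta\|_F^2\le Cr$, so it is aligned for large $s$. Since its rank is not $r-1$, Proposition 2.2 forces $\lambda\le C\sqrt r/\nu$. Lemma 3.1 i) then gives $\widehat{\mathrm{df}}_\lambda\ge d_{r-1}-o(1)$ as $s\to\infty$, uniformly on the event. The left side of (24) is thus at least $-C\eta^2r-o(1)$, a contradiction. ∎

Theorems 3.2 and 4.1 identify the worst-case threshold $\sigma_r(B^*)^2\asymp\sigma^2arp/n$ for $\gamma\in[1/2,1)$ and $r\ge2$, whenever $\delta^2r^\gamma$ is bounded. For bounded $r$ this includes every design in (C1).

## 5 Conclusion

Minimizing BIC with Stein's degrees of freedom recovers the exact rank in the adaptive nuclear norm regularized trace regression. This holds with Bach's weights in fixed dimensions, and with floored weights in growing dimensions, including $n\ll p_1p_2$. For nearly isotropic designs, the exponent $\gamma=1/4$ reaches the minimax signal order, while exponents in $[1/2,1)$ lose exactly a factor $\sqrt r$ in the worst case.

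The result in growing dimensions requires $\gamma\ge1/4$ and a floor of the correct order, which presumes knowledge of the order of $\sigma$. We have not shown that the condition involving $\delta^2r$ in (C4) is necessary, and we have not determined the exact dependence on $r$ for $1/4<\gamma<1/2$ or $\gamma=1$.
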